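# Local entropy maximizers are not quite solutions in the Gaussian binary perceptron at large coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy-driven Monte Carlo searches for solutions of a Constraint Satisfaction Problem by maximizing a local entropy over reference configurations that are not required to be solutions. We ask what it would cost to impose that requirement. We consider the binary perceptron with Gaussian patterns, at any density below capacity and any sufficiently large fixed coupling $\gamma$. We prove that, with high probability, no maximizer is a solution. The errors of a maximizer, its distance from the nearest solution, and the local free entropy lost by imposing the constraint are all $N\exp(-\exp(\Theta(e^{2\gamma})))$. Thus the constrained and unconstrained local entropies, which a replica computation predicts to coincide, differ. The proof rests on a TAP formula that holds simultaneously for all reference configurations in very dense regions. For $K$-SAT, by contrast, every local maximum of a satisfiable formula is a solution once $\gamma>\frac12\log(K-1)$.

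## I. INTRODUCTION

Typical solutions of the binary perceptron are isolated [1], yet simple algorithms solve the problem at positive density. Baldassi, Ingrosso, Lucibello, Saglietti and Zecchina attributed this to rare dense regions of solutions. They detected such regions by counting the solutions around a reference configuration, which they first required to be a solution itself [2]. In [3] they dropped that requirement and turned the count into the objective function of a solver, Entropy-driven Monte Carlo (EdMC). The unconstrained version also underlies the robust ensemble [4] and later computations of the local entropy [5].

Dropping the requirement is usually regarded as harmless. The replica analysis of [3, Appendix B.3] finds exactly the same maximal local entropy with and without it, and suggests that the optimal reference lies within distance $o(N)$ of a solution. Yet the same analysis gives the reference a positive error probability, described as vanishing exponentially at small distance. The price of the constraint does not seem to have been questioned.

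Here we determine this price, for Gaussian patterns and large coupling, up to the constant in the innermost exponent. It is positive, so the predicted equality fails. It is also doubly exponentially small in the inverse radius of the region being probed.

The closest earlier work concerns other objects. High-margin solutions are predicted to lie inside dense regions [6]. The local entropy around planted high-margin solutions of the symmetric perceptron was evaluated at small density, under a concentration assumption [7]. Wide connected clusters are known to exist [8]. The equilibrium free energy is known at small density [9] and, for bounded potentials, at all densities [10]. None of these results describes the reference configuration that the local entropy selects.

Sec. II gives the results and Sec. III discusses them. Appendix A proves the TAP formula, and Appendix B uses it to bound the errors of the reference configurations.

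### A. Local free entropy

For a reference $\sigma\in\{\pm1\}^N$ (written $\tilde x$ in [3]) and $\gamma>0$, let

$$F(\sigma)=\frac1N\log\sum_{x\text{ solution}}e^{\gamma x\cdot\sigma},\qquad \delta=\frac1{1+e^{2\gamma}},\qquad \rho=\tanh\gamma=1-2\delta .$$

Let $\pi_\sigma$ be the law obtained by flipping each spin of $\sigma$ independently with probability $\delta$. Maximizing $F$ is the same as minimizing

$$D(\sigma)=-\frac1N\log\pi_\sigma(\text{solutions})=\log(2\cosh\gamma)-F(\sigma).$$

We write $F^*$ for the maximum of $F$, and $F^*_{\rm sol}$ for its maximum over solutions.

### B. The binary perceptron

The patterns $\xi^\mu$ are the $M=\lfloor\alpha N\rfloor$ rows of a standard Gaussian matrix $G$. The stabilities of a vector $m\in\mathbb R^N$ are $h(m)=Gm/\sqrt N$, and $x\in\{\pm1\}^N$ is a solution if $h_\mu(x)\ge0$ for all $\mu$. The capacity $\alpha_c$ is the supremum of the densities at which solutions exist with high probability (w.h.p.). Its value is about $0.833$ [11], but we only use the first-moment bound $\alpha_c\le1$.

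## II. RESULTS

### A. Perceptron

**Theorem 1.** *Fix $0<\alpha<\alpha_c$. There are $c,C,\gamma_0>0$ such that the following hold w.h.p. for each fixed $\gamma\ge\gamma_0$, with*

$$\epsilon_-=\exp(-\exp(Ce^{2\gamma})),\qquad \epsilon_+=\exp(-\exp(ce^{2\gamma})).$$

*(a) Every $\sigma$ with $F(\sigma)\ge F^*-\epsilon_-$ misclassifies more than $\epsilon_-N$ patterns.*

*(b) Every maximizer of $F$ misclassifies at most $\epsilon_+N$ patterns and is within Hamming distance $\epsilon_+N$ of a solution.*

One spin flip changes $NF$ by at most $2\gamma$. Hence $\epsilon_-\le F^*-F^*_{\rm sol}\le2\gamma\epsilon_+$, and every maximizer is at distance at least $\epsilon_-N/(2\gamma)$ from all solutions.

The computation in [3] is done at fixed overlap rather than fixed $\gamma$. Equality of the two local entropies at every overlap would give $F^*-F^*_{\rm sol}\to0$, which Theorem 1 excludes.

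The proof first eliminates the sum over solutions. For $t\in[-1,1]$ and $u>0$, define

$$I(t)=\frac{1+t}2\log\frac{1+t}{1+\rho}+\frac{1-t}2\log\frac{1-t}{1-\rho},\qquad W(u)=\sup_{b\ge0}\Big(-\log\mathbb E\big[e^{-bZ}\mathbf 1\{Z\ge-u\}\big]\Big),$$

where $Z$ is standard Gaussian. Set $W(u)=\infty$ for $u\le0$. For $m\in[-1,1]^N$, put $v=v(m)=(1-|m|^2/N)^{1/2}$ and

$$B(\sigma,m)=\frac1N\sum_iI(\sigma_im_i)+\frac1N\sum_\mu W\!\left(\frac{h_\mu(m)}{v}\right),\qquad B(\sigma)=\min_mB(\sigma,m),$$

with $B(\sigma,m)=\infty$ if $v=0$. This is a variational form of the perceptron TAP free energy [12].

**Theorem 2.** *Under the assumptions of Theorem 1,*

$$\max_\sigma\big|\min\{D(\sigma),\delta^5\}-\min\{B(\sigma),\delta^5\}\big|\longrightarrow0\quad\text{in probability}.$$

The minimum of $D$ is at most $e^{-c/\delta}$, so the formula covers all maximizers of $F$. Uniformity in $\sigma$ is essential, because a maximizer is chosen after seeing the patterns.

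Theorem 1 then has a geometric explanation. The optimal magnetization $m$ makes an angle $\theta\ge e^{-C/\delta}$ with $\sigma$. A pattern whose hyperplane passes between the two, far enough from $m$, costs almost no local entropy and is misclassified by $\sigma$. Such patterns have probability at least $e^{-C/\theta^2}$, which leads to (a).

For (b), we rotate any set of $k$ patterns with the Hebbian vector of the others. This shows that they are together worth a margin of only $O(\delta^{-1}(k/N)\log(N/k))$, too little to compensate for errors unless these are extremely rare.

### B. Comparison with the $K$-SAT case

When constraints involve few variables, the question has an elementary answer.

**Proposition 3.** *Let $K\ge3$. If a satisfiable problem has constraints on at most $K$ spins each and $\gamma>\frac12\log(K-1)$, every local maximum of $F$ under single flips is a solution. If $0<\gamma<\frac12\log(K-1)$, then w.h.p. a random $K$-SAT formula of fixed positive density is either unsatisfiable or has all maximizers of $F$ violating $\Omega(N)$ clauses.*

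*Proof.* Let $p_i=\pi_\sigma(x_i\ne\sigma_i\mid x\text{ is a solution})$. Flipping $\sigma_i$ multiplies $e^{NF}$ by $(1-p_i)e^{-2\gamma}+p_ie^{2\gamma}$, so a local maximum has $p_i\le\delta$ for all $i$. A violated constraint forces $\sum p_i\ge1$ over its variables. This gives $K\delta\ge1$, that is, $e^{2\gamma}\le K-1$.

For the converse, take a root clause $x_1\vee\dots\vee x_K$. Attach to each $x_i$ a fixed number $n$ of clauses $\bar x_i\vee y_1\vee\dots\vee y_{K-1}$, all with new variables $y$. A random formula w.h.p. has $\Omega(N)$ isolated copies of this tree, and $F$ is additive over components.

It is optimal to set all the $y$ to true in the reference. Each true $x_i$ then carries a factor $(1-\delta^{K-1})^n$, so for large $n$ the assignments with exactly one true $x_i$ dominate. If $j$ root variables are true in the reference, these assignments have weight proportional to $jw^{j-1}+(K-j)w^{j+1}$, where $w=e^{-2\gamma}$. For $1/(K-1)<w<1$ the unique maximum is at $j=0$, which violates the root clause. ∎

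## III. DISCUSSION

Increasing $\gamma$, the "scoping" of [3], acts differently in the two problems. For $K$-SAT it removes all non-solution maxima at a finite coupling. For the perceptron the residual error survives at every large fixed coupling, although it decays so fast that simulations are unlikely to see it. Theorem 1(a) also applies to samples from the EdMC equilibrium measure, proportional to $e^{yNF}$, when $y\ge1/\epsilon_-$.

We have not treated small $\gamma$, and the constants $c$ and $C$ do not match. The proofs use Gaussian patterns, whereas [3] uses $\pm1$ patterns; the replica computation is the same for both. We make no claim about the time EdMC needs to reach a maximizer.

## APPENDIX A: THE TAP FORMULA

### 1. Setting and notation

Constants $c,C$ depend only on $\alpha$. We take $\delta$ small in terms of $\alpha$, and then $N$ large. In both $\mathbb R^N$ and $\mathbb R^M$ we use

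$$\langle a,b\rangle=\frac{a\cdot b}N,\qquad \|a\|^2=\langle a,a\rangle,\qquad \|a\|_1=\frac1N\sum|a_i|,$$

while $|a|$ is the Euclidean norm. The Gaussian width of a set is $\mathrm{wd}(T)=\mathbb E\sup_{y\in T}g\cdot y/\sqrt N$, with $g$ standard Gaussian. We use Gaussian concentration and the Sudakov–Fernique and Chevet inequalities [13].

For $s=(\sigma,m)$, let $\bar I(s)$ be the first term of $B(s)$. A *state* is an element of $\mathcal S=\{s:\bar I(s)\le\delta^4\}$. Since $I''\ge1$, every state satisfies

$$\|m-\rho\sigma\|^2\le2\bar I(s),\qquad 3\delta\le v^2\le5\delta .$$

Call a coordinate *regular* if $|\sigma_im_i-\rho|\le\delta$. At most $2\delta^2N$ coordinates of a state are irregular.

We write $B_J(s;z)$ for the cost with the patterns in $J$ deleted and $h(m)$ replaced by $h(m)+z$. We omit $J=\emptyset$ and $z=0$. Let $B_J^*=\min_{\mathcal S}B_J$ and $B^*=B^*_\emptyset$.

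*The function $W$.* Let $\phi$ and $\bar\Phi$ be the Gaussian density and upper tail. The optimal $b$ satisfies $b=\phi(b-u)/\bar\Phi(b-u)$. Under the Gaussian density reweighted by

$$w_u(z)=e^{W(u)-bz}\mathbf 1\{z\ge-u\},$$

the mean is $0$, the variance is $1-bu$, and the relative entropy is $W(u)$. Differentiation gives $W'=-b$ and $W''=bu/(1-bu)$. So $W$ is convex and decreasing, with $W(0+)=\infty$, $|W'|\ge\phi$ and $W\ge\bar\Phi$. Also $b\sim\phi(u)$ as $u\to\infty$, so

$$W,\ |W'|,\ W''\le Ce^{-u^2/3}\qquad(u\ge1).$$

For standard Gaussians $Z,Z'$ with correlation $t$, we claim that

$$\log\mathbb E\,w_u(Z)w_u(Z')\le Ct^2W(u).\tag{A1}$$

The first Hermite coefficient of $w_u$ vanishes, so the expectation is at most $1+t^2(\mathbb Ew_u^2-1)$. For $u\ge1$, use $\mathbb Ew_u^2\le e^{2W+2b^2}\le1+CW$. For $u<1$ and $|t|\ge1/2$, use $w_u\le e^{W+1}$.

In the remaining case, bound the Mehler kernel by $(1-t^2)^{-1/2}e^{tzz'/(1-t^2)}$. The reweighted law is centered and strongly log-concave, hence 1-subgaussian. The left side of (A1) is therefore at most $Ct^2$, while $W(u)\ge W(1)$.

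*Hebbian rotation.* For a set of $n$ patterns, the vector $\bar g=n^{-1/2}\sum\xi^\mu$ is standard Gaussian and independent of the centered patterns $\xi^\mu-\bar g/\sqrt n$. Let $g$ be an independent standard Gaussian vector. Replacing $\bar g$ by $\bar g\cos\vartheta+g\sin\vartheta$ preserves the law of the patterns. If $\|\bar g\|\le2$, $\|m\|\le1$ and $0<\vartheta\le1$, then

$$\langle g,m\rangle\ge4\vartheta\quad\Longrightarrow\quad\text{all $n$ stabilities of $m$ increase by at least }\vartheta\langle g,m\rangle/2.\tag{A2}$$

*A typical event.* Let $\Omega$ be the event that the following four properties hold.

1. $\|h(p)\|\le2\|p\|$ for all $p$.
2. $\|G^Tz/\sqrt N+t\sigma\|_1\ge c(\|z\|+|t|)$ for all $z$, $t$ and $\sigma$.
3. Any $n$ entries of any one row have squared sum at most $Cn\log(eN/n)$.
4. Some $x\in\{\pm1\}^N$ has $\min_\mu h_\mu(x)\ge c$.

This event holds w.h.p. Property 1 is standard for $\alpha<1$, and property 3 is a union bound.

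Property 2 is a Kashin-type estimate [13]. It suffices to treat $\|z\|=1$ and $|t|\le3$. For fixed $z,t,\sigma$, the left side is below $4\varepsilon$ with probability at most $(C\varepsilon)^N$. For small $\varepsilon$ this beats the $2^N(C/\varepsilon)^{M+1}$ points of an $\varepsilon$-net, because $\alpha<1$.

For property 4, add patterns up to a density $\alpha'\in(\alpha,\alpha_c)$, and let $g$ be their normalized sum. A small-ball bound and a union bound give $\sum_{\rm added}|h_\mu(x)|\ge cN$ for every $x$. A solution of the enlarged problem therefore has $\langle g,x\rangle\ge c$. Now apply (A2) with a small constant angle.

Taking $\sigma=x$ and $m=\rho x$ in property 4 gives, on $\Omega$,

$$B^*\le\eta:=e^{-c_0/\delta}.$$

### 2. Moving and rounding the magnetizations

**Lemma 4.** *On $\Omega$ the following hold, with $\lambda=e^{-C_0/\delta}$.*

*(i) For any $\sigma,z,t$ there is $p$ with $h(p)=z$, $\langle p,\sigma\rangle=t$ and $\|p\|_\infty\le C(\|z\|+|t|)$. For a state $(\sigma,m)$, we may instead require that $\langle p,m\rangle=t$ and that $p$ be supported on regular coordinates.*

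*(ii) If $B(\sigma,m;z)\le\ell\le\delta^4$ and $\varepsilon=\|z-z'\|\le c\delta$, then some $m'$ has*

$$B(\sigma,m';z')\le\ell+C\delta^{-1}(\varepsilon\sqrt\ell+\varepsilon^2).$$

*(iii) For $s\in\mathcal S$, $|J|\le M/4$, $\kappa\ge0$ and $0\le\tau\le1$,*

$$B_J(s;(\tau-\kappa)\mathbf 1)\le B_J(s;-\kappa\mathbf 1)-\lambda\tau .$$

*Proof.* (i) The left side of property 2 is the support function of the image of the cube under $p\mapsto(h(p),\langle p,\sigma\rangle)$, so this image contains a ball. Replacing $\sigma$ by $m$ and discarding the irregular coordinates changes the support function by at most $C\delta(\|z\|+|t|)$.

(ii) Take $m'=m+p$, with $p$ supported on regular coordinates, $h(p)=z-z'$ and $\langle p,m\rangle=0$. Then $v$ does not increase, so neither do the $W$ terms. For the $I$ terms, use $I'(\rho)=0$ and $I''\le C/\delta$ on $|t-\rho|\le3\delta/2$.

(iii) At least $M/4$ patterns outside $J$ have $h_\mu(m)\le C$. Apply $|W'|\ge\phi$ to these. ∎

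The next lemma repairs approximate solutions by partial coloring. Related repairs appear in [14].

**Lemma 5.** *On $\Omega$, for fixed $0<\tau\le c$, every $x\in\{\pm1\}^N$ with $\|(\tau^{1/3}\mathbf 1-h(x))_+\|\le\tau^2$ is within Hamming distance $2\tau N$ of a solution.*

*Proof.* Lemma 4(i) gives $p$ with $h(p)=(\tau^{1/3}\mathbf 1-h(x))_+$ and $\|p\|_\infty\le\tau$. The point $y=(1-\tau)x+p$ has all stabilities at least $\tau^{1/3}/2$. Write $y_i=x_i(1-2t_i)$, with $t_i\in[0,\tau]$.

We use the Lovett–Meka theorem [15]. Given $l$ vectors $a_j\in\mathbb R^n$ and a number $r$ with $le^{-r^2/16}\le n/16$, any point of $[0,1]^n$ can be moved within the cube to make half its coordinates integers, while its product with each $a_j$ changes by at most $r|a_j|$.

Iterate this, using property 3. Any $n$ coordinates in $[0,1]$ can then be rounded to $\{0,1\}$ with error at most $C\sqrt n\log(eN/n)$, against each row of $G\,\mathrm{diag}(x)$ and against the all-ones vector.

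Round $t$ successively to $\{0,a\}^N$, where $a$ runs through the powers of two from about $\tau$ up to $1$. The sum of the $t_i$ changes by $O(\sqrt N)$ in total. Stage $a$ therefore involves at most $C\tau N/a$ coordinates, and changes each stability by at most $C\sqrt{a\tau}\log(1/\tau)$. The total change is less than $\tau^{1/3}/2$, and at most $2\tau N$ spins end up flipped. ∎

### 3. Upper bound on the number of nearby solutions

We show that $D(\sigma)\le\delta^5$ implies $B(\sigma)\le D(\sigma)+o(1)$. The use of many equidistant replicas follows the idea of Subag and of Chen, Panchenko and Subag [16].

Fix a large $L$, and then a small $\varepsilon$. Call an $L$-tuple of configurations *uniform* if its pairwise overlaps are all within $\varepsilon$ of one another. By Ramsey's theorem and exchangeability, $L$ independent samples from any measure on the cube are uniform with probability at least some $c_{L,\varepsilon}>0$.

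There are $(L+1)^N$ possible barycenters $m$. The tuples with a given barycenter have equal weight under $\pi_\sigma^{\otimes L}$, and total weight at most $e^{-LN\bar I(\sigma,m)}$. Let $R(m)$ be the fraction of them that are uniform and consist of solutions. Then, for some $m$,

$$e^{-LND(\sigma)}\le c_{L,\varepsilon}^{-1}(L+1)^Ne^{-LN\bar I(\sigma,m)}R(m).\tag{A3}$$

In particular $(\sigma,m)$ is a state.

Fix a uniform tuple with barycenter $m$, and one pattern. Let $h^a$ be its $L$ stabilities, with mean $\bar h$, and set $u=\bar h/v$. We claim that

$$\mathbb E\Big[\mathbf 1\{\min_ah^a\ge0\}\,e^{LW(u+L^{-1/2})}\Big]\le4.\tag{A4}$$

Suppose first that all overlaps equal their mean $q$, so that $1-q=v^2L/(L-1)$. Then $h^a-\bar h=\sqrt{1-q}\,(Z^a-\bar Z)$, with independent standard $Z^a$ that are independent of $\bar h$. The mean $\bar Z$ is independent of the differences and lies in $[-L^{-1/2},0]$ with probability more than $1/3$. Given $u\ge0$, the event in (A4) thus has probability at most

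$$3\,\mathbb P\big(\min_aZ^a\ge-u-L^{-1/2},\ \bar Z\le0\big)\le3e^{-LW(u+L^{-1/2})},$$

by the definition of $W$. The integrand in (A4) is bounded and the covariance is nondegenerate, so (A4) follows for small $\varepsilon$.

Multiply (A4) over the patterns, and apply Markov's inequality and a union bound. W.h.p., for every barycenter with $3\delta\le v^2\le5\delta$,

$$R(m)\le(5(L+1))^N\exp\Big(-L\sum_\mu W\big(h_\mu(m)/v+L^{-1/2}\big)\Big).$$

With (A3), this gives $B(\sigma,m;vL^{-1/2}\mathbf 1)\le D(\sigma)+CL^{-1}\log L$. Remove the shift by Lemma 4(ii), and let $L\to\infty$.

### 4. Lower bound on the number of nearby solutions

Fix a state $(\sigma,m)$ and a vector $u\in(0,\infty)^M$ with $\bar W:=N^{-1}\sum W(u_\mu)\le\delta^4$. Call $x$ *typical* if $|\langle x-m,m\rangle|\le N^{-1/4}$. Let $e_x$ be the Euclidean unit vector along the component of $x$ orthogonal to $m$. For typical $x$ we have $\|x-m-v\sqrt N e_x\|=o(1)$.

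**Lemma 6.** *For fixed $A,\varepsilon>0$, with probability at least $1-e^{-AN}$, uniformly in $(\sigma,m,u)$,*

$$\pi_\sigma\big(x\text{ typical},\ \|(Ge_x+u)_-\|\le\varepsilon\big)\ge e^{-N(\bar I+\bar W+2\varepsilon)}.$$

*Proof.* Only the restriction of $G$ to $m^\perp$ matters. Call its law $\mathbb P$.

Let $p$ be the product measure with mean $m$, conditioned on being typical. Then $\mathrm{KL}(p\|\pi_\sigma)\le N\bar I+o(N)$. Draw $x\sim p$, and then draw $G'$ with density $L_x=\prod_\mu w_{u_\mu}((G'e_x)_\mu)$ with respect to $\mathbb P$. The marginal law $Q$ of $G'$ has density $Y=\mathbb E_pL_x$. Let $p_{G'}$ be the posterior law of $x$; it is supported on $\{G'e_x\ge-u\}$.

Set $t=e_x\cdot e_{x'}$. Hoeffding's inequality gives $p^{\otimes2}(|t|\ge a)\le Ce^{-c\delta^2a^2N}$ for fixed $a>0$. By (A1), $\mathbb EL_xL_{x'}\le e^{C\delta^4t^2N}$. Separating the event $Y\le a$, we get

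$$\mathbb E_Q\,p_{G'}^{\otimes2}(|t|\ge a)\le a+a^{-1}\,\mathbb E_{p\otimes p}\big[e^{C\delta^4t^2N}\mathbf 1\{|t|\ge a\}\big]=a+o(1).$$

Hence $\Sigma=\mathbb E_{p_{G'}}e_xe_x^T$ has operator norm $o(1)$ in $Q$-probability.

Both $\mathrm{KL}(Q\|\mathbb P)$ and the mutual information of $x$ and $G'$ are at most $N\bar W$. In particular,

$$\mathbb E_Q\,\mathrm{KL}(p_{G'}\|\pi_\sigma)\le N(\bar I+\bar W)+o(N).$$

Let $\mathcal A$ be the set of $G'$ with $\|\Sigma\|_{\rm op}=o(1)$ and $\mathrm{KL}(p_{G'}\|\pi_\sigma)\le N(\bar I+\bar W+\varepsilon)$. Markov's inequality gives $Q(\mathcal A)\ge c_\varepsilon$, and the bound on $\mathrm{KL}(Q\|\mathbb P)$ then gives $\mathbb P(\mathcal A)\ge e^{-C_\varepsilon N}$.

By Gaussian concentration, with probability $1-e^{-AN}$ some $G'\in\mathcal A$ has $\|G-G'\|_F^2\le C_{A,\varepsilon}N$. In that case

$$\mathbb E_{p_{G'}}\|(G-G')e_x\|^2\le C_{A,\varepsilon}\|\Sigma\|_{\rm op}=o(1).$$

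The set in the lemma thus has $p_{G'}$-measure $1-o(1)$. The bound on $\mathrm{KL}(p_{G'}\|\pi_\sigma)$ gives the claim. ∎

Now fix a small $\tau$, put $\kappa=\tau^{1/3}$, and fix a sufficiently fine grid in $[-1,1]^N$. For each state $(\sigma,m)$ with $m$ on the grid, choose $u$ to minimize $\bar W$ subject to

$$\|h(m)-vu-\kappa\mathbf 1\|\le\tau^2/2 .$$

This choice depends on $G$ only through $h(m)$, which is independent of the restriction of $G$ to $m^\perp$. Taking $A$ large, Lemma 6 holds w.h.p. for all these states at once, whenever $\bar W\le\delta^4$.

Suppose that $B(\sigma)\le\delta^5$. Apply Lemma 4(ii) with $z'=-\kappa\mathbf 1$, and round to the grid. This gives a grid state with $\bar I+\bar W\le B(\sigma)+o_\tau(1)$.

For small $\varepsilon$, every $x$ counted by Lemma 6 satisfies the hypothesis of Lemma 5. The repair is at most $e^{o_\tau(1)N}$-to-one, and changes $\pi_\sigma$-weights by a factor of at most $e^{4\gamma\tau N}$. Thus $D(\sigma)\le B(\sigma)+o_\tau(1)$. Letting $\tau\to0$ completes the proof of Theorem 2. ∎

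## APPENDIX B: ENERGY OF THE REFERENCE CONFIGURATIONS

### 1. Removing patterns

Write $\omega(\beta)=\beta\log(1/\beta)$. A *level* is a positive multiple of $N^{-2}$. For $\ell>0$, define the margin

$$U_J(\ell)=\max\{\kappa:\ B_J(s;-\kappa\mathbf 1)\le\ell\text{ for some }s\in\mathcal S\}.$$

**Lemma 7.** *W.h.p., for all $J$ with $0<\beta=|J|/N\le\sqrt\eta$ and all levels $\ell\le3\eta$ with $U_J(\ell)\ge0$,*

$$U_\emptyset(\ell+2\beta^2)\ge U_J(\ell)-C\omega(\beta)/\delta.\tag{B1}$$

*Moreover, for all such $J$,*

$$B_J^*\ge B^*-\eta^{1/3}\omega(\beta).\tag{B2}$$

*Proof.* Fix $J$ and a level $\ell\le5\eta$. Put

$$k=|J|,\qquad n=M-k,\qquad r^2=8k\log(1/\beta),\qquad \sin\vartheta=8r/\sqrt{n\delta}.$$

Let $\bar g$ and $g$ be the normalized sums of the patterns outside and inside $J$. Condition on the centered patterns outside $J$.

The largest $\kappa$ allowed by a state $s$ has the form $\bar g\cdot m/\sqrt{nN}-\tau_s$, where $\tau_s$ does not depend on $\bar g$. Jensen's inequality gives $(n/N)W(\tau_s/v)\le\ell$, so $\tau_s\ge v\ge\sqrt\delta$. Thus $U_J(\ell)=U(\bar g)$, where

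$$U(y)=\max_s\big(y\cdot m/\sqrt{nN}-\tau_s\big)$$

is $n^{-1/2}$-Lipschitz.

Set $\bar g'=\bar g\cos\vartheta+g\sin\vartheta$ and $g'=g\cos\vartheta-\bar g\sin\vartheta$. Integrate $\nabla U$ along the rotation, as in the Maurey–Pisier argument [13]. This shows that

$$U(\bar g')-U(\bar g)\ \text{ is subgaussian with variance proxy }\vartheta^2/n.\tag{B3}$$

Let $(\sigma',m')$ attain $U(\bar g')$. It is independent of $g'$ and of the centered patterns in $J$. For $\mu\in J$,

$$h_\mu(m')=\sin\vartheta\;\bar g'\cdot m'/\sqrt{kN}+z_\mu,$$

where $z$ is conditionally a centered Gaussian vector with covariance at most the identity. Except with probability $Ce^{-r^2/2}$, we have

$$|U(\bar g')-U(\bar g)|\le\vartheta r/\sqrt n,\qquad |g'\cdot m'|\le r\sqrt N,\qquad |z|\le2r .$$

Since $e^{-r^2/2}=\beta^{4k}$, these bounds hold w.h.p. for all $J$ and all levels simultaneously.

Suppose that $U_J(\ell)\ge-\sqrt\delta/4$. Then $\bar g'\cdot m'/\sqrt{nN}\ge\sqrt\delta/2$, so the common term in $h_\mu(m')$ is at least $4r/\sqrt k$. Outside a set $J'\subset J$ of size at most $4k/9$, we therefore have $h_\mu(m')\ge r/\sqrt k$.

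From $\bar g=\bar g'\cos\vartheta-g'\sin\vartheta$, the margin of $(\sigma',m')$ for the original patterns outside $J$ is at least $U_J(\ell)-C\vartheta^2$. It is also at most $C$. At this margin, each pattern in $J\setminus J'$ has $W$ term at most $W(r/\sqrt k)\le\beta$. Hence

$$U_{J'}(\ell+\beta^2)\ge U_J(\ell)-C\omega(\beta)/\delta .$$

Iterate until the set is empty. The losses sum geometrically and keep the margin above $-\sqrt\delta/4$. This proves (B1).

For (B2), take the least level above $B_J^*$ and apply (B1). Then remove the resulting shift by Lemma 4(ii). The total cost is at most

$$3\beta^2+C\delta^{-3}\big(\sqrt\eta\,\omega(\beta)+\omega(\beta)^2\big)\le\eta^{1/3}\omega(\beta).\qquad∎$$

### 2. Upper bound on the errors

Set $\Lambda=\eta^{1/100}$, $k=\lceil e^{-1/\Lambda}N\rceil$ and $\beta=k/N$, with $r$ and $\vartheta$ as above. In this subsection $J$ ranges over the sets of size $k$. We will show that $h(\sigma)$ and $h(m)/\rho$ are close on every such $J$.

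*Step 1: near-optimal states have small width.* For a level $\ell$, let

$$T_{J,\ell}=\{m:\ B_J(\sigma,m)\le\ell\text{ for some state }(\sigma,m)\}.$$

Every point of this set has nonnegative margin. If the set is nonempty, then

$$\mathbb E_gU(\bar g')\ge\mathrm{wd}(T_{J,\ell})\sin\vartheta/\sqrt n-C\vartheta^2 .$$

By (B3) and Jensen's inequality, the left side is at most $U_J(\ell)+\vartheta r/\sqrt n$, except with probability $e^{-r^2/2}$.

Lemma 4(iii) gives $U_\emptyset(B^*+4\beta^2)\le4\beta^2/\lambda\le\omega(\beta)$. So (B1) gives $U_J(\ell)\le C\vartheta^2$ whenever $\ell\le B^*+2\beta^2$. W.h.p., for all $J$ and all such levels,

$$\mathrm{wd}(T_{J,\ell})\le Cr/\sqrt\delta.\tag{B4}$$

*Step 2: smoothing the cost.* Let $u_0^2=\frac1{20}\log(1/\eta)$. Let $\chi(u)\ge u$ be a mollification of $\max(u,u_0)$ that agrees with it outside $[u_0-1,u_0+1]$. Define $\tilde B_J\le B_J$ by replacing $W$ with $W\circ\chi$.

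Consider a state with $\tilde B_J\le\eta$. Suppose that $\beta'N$ patterns outside $J$ have $h_\mu(m)/v<u_0+1$. Each contributes at least $W(u_0+1)\ge\eta^{1/10}$, so $\beta'\le\eta^{9/10}$. Deleting them and using (B2) gives

$$\tilde B_J\ge B^*-\eta^{1/3}\omega(\beta+\beta')+\eta^{1/10}\beta'.$$

Since $\omega(\beta+\beta')\le\omega(\beta)+\beta'/\Lambda$, it follows that

$$\min_{\mathcal S}\tilde B_J\ge B^*-\eta^{1/3}\omega(\beta).\tag{B5}$$

Let $b(m)$ be minus the gradient, with respect to $\langle\cdot,\cdot\rangle$, of the pattern term of $\tilde B_J$. On the ball $\|m\|^2\le1-\delta$, the chain rule and the decay of $W'$ and $W''$ show that $\|b\|\le\Lambda$ and that $b$ is $\Lambda$-Lipschitz. Indeed $\Lambda=e^{-u_0^2/5}$, which absorbs all powers of $1/\delta$.

*Step 3: the displacement is a slowly varying function of $m$.* Let $s=(\sigma,m)$ be a state, and put $\Delta=\tilde B_J(s)-\min_{\mathcal S}\tilde B_J$. Define

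$$\hat m_i=\tanh(\gamma\sigma_i+b_i),\qquad A=\{i:\sigma_ib_i<-4\Lambda\}.$$

Obtain $\sigma'$ by flipping $\sigma$ on $A$, and set $m_i'=\tanh(\gamma\sigma'_i+b_i)$. This is a state, because $I(\sigma_i'm_i')\le b_i^2/2$.

Strong convexity gives

$$I(\sigma_im_i)-b_im_i\ge-\log\frac{\cosh(\gamma+\sigma_ib_i)}{\cosh\gamma}+\frac12(m_i-\hat m_i)^2 ,$$

and the corresponding expression for $(\sigma_i',m_i')$ equals $-\log[\cosh(\gamma+\sigma_i'b_i)/\cosh\gamma]$. On $A$, the flip increases the log-cosh term by at least $5\Lambda$. The Taylor remainder of the pattern term is at most $\Lambda(m_i'-m_i)^2/2$ per coordinate. Therefore

$$\tfrac14\|m-\hat m\|^2+3\Lambda|A|/N\le\Delta.\tag{B6}$$

On the set $\{|t|\ge1/2,\ b\operatorname{sign}t\ge-4\Lambda\}$, define

$$\Psi(t,b)=\tanh(\gamma\operatorname{sign}t+b)-\rho\operatorname{sign}t .$$

It is 1-Lipschitz for the metric $|b-b'|+16\Lambda|t-t'|$. This is clear when $t$ and $t'$ have the same sign. Otherwise, use $|\Psi|\le|b|$ and $|b|+|b'|\le|b-b'|+16\Lambda$.

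Extend $\Psi$ to the plane with the same Lipschitz constant and values in $[-2,2]$, and put $d_J(m)_i=\Psi(m_i,b_i(m))$. The map $d_J$ depends only on the patterns outside $J$. Its norm and Lipschitz constant are at most $C\Lambda$.

If $i\notin A$ and $|m_i-\hat m_i|\le1/4$, then $d_J(m)_i=\hat m_i-\rho\sigma_i$. So (B6) gives

$$\|m-\rho\sigma-d_J(m)\|^2\le C\Delta/\Lambda.\tag{B7}$$

*Step 4: conclusion.* Let $h_J$ be the restriction of $h$ to $J$, and condition on the patterns outside $J$. Chevet's inequality and concentration show that, except with probability $e^{-r^2/2}$,

$$\sup_{m\in T_{J,\ell}}|h_J(d_J(m))|\le C\Lambda\big(\mathrm{wd}(T_{J,\ell})+r\big).$$

By (B4), w.h.p. this is at most $C\sqrt{\Lambda k/\delta}$ for all $J$ and all levels $\ell\le B^*+2\beta^2$.

Let $\sigma$ maximize $F$. By Theorem 2, some state $s=(\sigma,m)$ has $B(s)\le B^*+\beta^2$. By (B5), $\Delta\le2\eta^{1/3}\beta/\Lambda$ for every $J$. Combining the last display with (B7) and property 1 gives

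$$|h_J(m-\rho\sigma)|\le\delta\sqrt k\qquad\text{for every }J.\tag{B8}$$

By (B2), the average of $W(h_\mu(m)/v)$ over $J$ is at most $2\eta^{1/3}/\Lambda<W(1)$. By Jensen's inequality, the average of $h_\mu(m)$ over $J$ is at least $\sqrt{3\delta}$. By (B8), the average of $h_\mu(\sigma)$ over $J$ is then at least $\sqrt\delta$.

Choose $J$ to index the $k$ smallest stabilities of $\sigma$. All other stabilities are at least $\sqrt\delta$, so $\sigma$ makes at most $\beta N$ errors. Since $h(m)>0$, (B8) also gives

$$\|(\sqrt\delta\,\mathbf 1-h(\sigma))_+\|\le\sqrt\beta .$$

Lemma 5 now puts a solution within distance $3\beta^{1/4}N$. Since $\beta\to\exp(-e^{c_0/(100\delta)})$, this proves Theorem 1(b). ∎

### 3. Lower bound on the errors

Let $\varphi(m)_i$ be $m_i/\delta^2$ clipped to $[-1,1]$. The map $\varphi$ is $\delta^{-2}$-Lipschitz.

**Lemma 8.** *On $\Omega$, if $B(\sigma,m)\le B^*+\varepsilon$ with $\varepsilon\le\lambda^3$, then*

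$$\operatorname{dist}(\sigma,\mathbb Rm)\ge\lambda^2,\qquad \|\varphi(m)-\sigma\|^2\le8\varepsilon/\delta^2,$$

*where the distance is measured in $\|\cdot\|$.*

*Proof.* Put $S=\langle\sigma,m\rangle$. The distance equals $\|m-S\sigma\|/\|m\|$. Suppose that $\|m-S\sigma\|<\lambda^2$, and let $\tau=6\lambda^2/\sqrt\alpha$.

Lemma 4(i) gives $p\perp\sigma$ with $h(p)=h(m-S\sigma)+\tau\mathbf 1$ and $\|p\|_\infty\le C\lambda^2$. Property 1 gives $\|p\|\ge\lambda^2$. Replacing $m$ by $S\sigma+p$ therefore raises every stability by $\tau$ without increasing $v$. By Taylor's formula and Jensen's inequality, $\bar I$ grows by at most $C\lambda^4/\delta$. By Lemma 4(iii), the cost falls by more than $\lambda^3$, a contradiction.

For the second claim, put $a=\delta^2$. Flipping $\sigma_i$ where $\sigma_im_i\le-a$ lowers the corresponding $I$ term by at least $a$. There are thus at most $\varepsilon N/a$ such coordinates.

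Let $A=\{i:|m_i|<a\}$ have size $fN$. By Lemma 4(i), there is $p'$ supported on regular coordinates, with $\|p'\|_\infty\le Ca\sqrt f$, such that $p=4a\mathbf 1_A+p'$ satisfies $h(p)=0$ and $p\perp m$. Consider $m\pm p$, with the reference set to $\pm1$ on $A$.

The $W$ terms do not increase, and each $I$ term on $A$ falls by at least $2a$. Averaged over the two signs, the remaining $I$ terms add at most $Ca^2f/\delta\le af$ to the cost. Hence $f\le\varepsilon/a$. On all other coordinates, $\varphi(m)_i=\sigma_i$. ∎

*Step 1: concentration.* If $G,G'\in\Omega$ and $\|G-G'\|_F\le N^{1/4}$, their stabilities differ by $o(1)$ in norm, uniformly on the cube. By Lemma 4(ii), the values $B(\sigma)\le\delta^5$ then differ by $o(1)$. Moreover, w.h.p. $G$ lies within $N^{1/4}$ of any given set whose probability is bounded below. Hence $B^*=b_N+o(1)$ w.h.p., where $b_N$ is a median of $B^*$.

Set

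$$\epsilon=\exp(-\lambda^{-5}),\qquad \zeta^2=\epsilon/\delta^3,\qquad \theta=\lambda^2/2 .$$

Suppose that, along a subsequence and with probability bounded below, some $\sigma$ has $F(\sigma)\ge F^*-\epsilon$ and makes at most $\epsilon N$ errors. Apply Theorem 2 and the same concentration argument. Then w.h.p. some $\sigma$ has $B(\sigma)\le B^*+2\epsilon$ and at most $2\epsilon N$ stabilities below $-1/2$.

*Step 2: imposing the constraints one at a time.* Let $\mathcal S'$ be the set of states with $\operatorname{dist}(\varphi(m),\mathbb Rm)\ge\theta$. With an independent standard Gaussian vector $g$, define

$$H_j(s)=NB(s)-\zeta\,g\cdot m+\#\{\mu\le j:\ h_\mu(\varphi(m))<-1\},\qquad X_j=\min\Big\{N,\ \min_{\mathcal S'}H_j\Big\}.$$

The sequence $X_j$ is nondecreasing. The configuration from Step 1 can be chosen independently of $g$. Lemma 8 and property 1 therefore give, w.h.p.,

$$X_M\le N(b_N+\zeta^2).\tag{B9}$$

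We also claim that, for $\zeta_1\in\{\zeta,2\zeta\}$ and each $j$, w.h.p.

$$\min_{\mathcal S}\big[B_{\{j\}}(s)-\zeta_1\langle g,m\rangle\big]\ge b_N-8\zeta_1^2/\lambda-o(1).\tag{B10}$$

Rotate the patterns other than $j$ with $g$, through the angle $\vartheta=2\zeta_1/\lambda$. By (B2), $B_{\{j\}}^*\ge b_N-o(1)$ both before and after the rotation.

If $\langle g,m\rangle<4\vartheta$, the field term is at most $8\zeta_1^2/\lambda$. Otherwise, by (A2) and Lemma 4(iii), the bracket is at least the cost of $s$ after the rotation. This proves (B10).

The variables $X_j/N$ are uniformly integrable, so (B9) and (B10) imply

$$\mathbb E(X_M-X_0)\le10N\zeta^2/\lambda.\tag{B11}$$

*Step 3: the cavity minimizers are concentrated.* Let $f_j$ be $H_{j-1}$ without the $W$ term of pattern $j$. It is independent of $\xi^j$. Put $Y(\zeta)=\mathbb E\min\{N,\min_{\mathcal S'}f_j\}$, which is concave in the field strength $\zeta$. By (B9) and (B10),

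$$Y(\zeta)-Y(2\zeta)\le34N\zeta^2/\lambda,$$

and the event $\mathcal E=\{\min f_j\le N-1\}$ holds w.h.p.

Let $t=\lambda^7$, and let $T$ be the set of magnetizations of the states in $\mathcal S'$ with $f_j\le\min f_j+t$. Add to $g\,\zeta$ an independent Gaussian field of strength $\lambda^4/\sqrt N$. In law, this changes $\zeta$ to $\zeta'=(\zeta^2+\lambda^8/N)^{1/2}$. Restricting the new minimum to $T$ on $\mathcal E$, and then using concavity, gives

$$\lambda^4\,\mathbb E[\mathrm{wd}(T)\mathbf 1_{\mathcal E}]\le t+Y(\zeta)-Y(\zeta')\le t+\frac{\zeta'-\zeta}\zeta\big(Y(\zeta)-Y(2\zeta)\big)\le18\lambda^7 .$$

With probability at least $1/2$, therefore, $\mathcal E$ holds and $\mathrm{wd}(\varphi(T))\le72\lambda^3/\delta^2$. In that case $\varphi(T)$ has diameter at most $\theta/8$, since the diameter of a set is at most $\sqrt{2\pi}$ times its width. We condition on such a realization.

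*Step 4: a separating pattern.* Let $s_0=(\sigma_0,m_0)$ minimize $f_j$. Since $s_0\in\mathcal S'$, there is $e_0\perp m_0$ with $\|e_0\|=1$ and $\langle e_0,\varphi(m_0)\rangle\ge\theta$. The vector $e=\theta m_0/2-e_0$ satisfies

$$\|e\|\le2,\qquad \langle e,m_0\rangle\ge\theta/4,\qquad \langle e,y\rangle\le-\theta/4\quad\text{for all }y\in\varphi(T).$$

With probability at least $1/2$, the pattern $\xi^j$ has $h_j(m_0)\ge-10$ and $\sup_{\varphi(T)}h_j\le10$. Translate this set of patterns by $Re/(\theta\sqrt N)$, where $R$ is a large constant. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, the translated set has probability at least $\frac14e^{-4R^2/\theta^2}$. On it,

$$h_j(m_0)\ge R/4-10,\qquad h_j(y)\le10-R/4<-1\quad\text{for all }y\in\varphi(T).$$

Choose $R=R(\alpha)$ so large that the first inequality implies $W(h_j(m_0)/v)\le t/2$. This is possible because $t=e^{-7C_0/\delta}$ and $v^2\le5\delta$.

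Then $X_{j-1}\le f_j(s_0)+t/2$. On the other hand, every state within $t$ of the cavity minimum pays the new penalty, so $X_j\ge f_j(s_0)+t$. Summing over $j$,

$$\mathbb E(X_M-X_0)\ge cN\lambda^7\exp(-16R^2\lambda^{-4}).$$

For small $\delta$ this contradicts (B11), because $\zeta^2=\delta^{-3}\exp(-\lambda^{-5})$. Since $\epsilon=\exp(-e^{5C_0/\delta})$ and $1/\delta\le2e^{2\gamma}$, this proves Theorem 1(a). ∎
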